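# Witnesses Across Actions: Exact POMDP Updates Without Complete Q-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The witness theorem gives an exact value-iteration step for partially observable Markov decision processes (POMDPs) in time polynomial in the input and the total size of the Q-functions. That size can be exponentially larger than the number $N$ of vectors in the output. We prove a witness theorem for the value function itself. For any explicitly given rational POMDP and any $r\le |S|$, it yields an exact update in time $(|S|N)^r(1+Z_r)$ times a fixed polynomial in the input size and $N$. Here $Z_r$ counts only the policy trees whose regions contain a belief at which $r+1$ affinely independent vectors of other actions are optimal. It never exceeds the total size of the Q-functions and can be exponentially smaller. For stopping problems with one continuation action and a bounded number of simultaneously optimal stopping choices, the update is polynomial in its input and output. An exponent linear in $r$ is necessary under the exponential time hypothesis. A second algorithm is polynomial in the input and the least number of regions whose removal leaves connected pieces on which a concave function separates each Q-function from the value function.

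---

Imagine a technician who can approve a machine, scrap it, or run a test with many possible readings. Planning for the test means choosing a response to every reading, and the best combination of responses depends on what she currently believes. Exponentially many combinations may each be best for some belief. Many of them, though, are best only at beliefs where she would never run the test.

She would like to skip these combinations. The difficulty is that testing might be worthwhile on some small, isolated set of beliefs. How many combinations must she examine to be certain that she has missed nothing?

## 1 Introduction

One step of POMDP value iteration turns a set of vectors $\mathcal V_{t-1}$ into the minimal set $\mathcal V_t$ representing the next value function. The witness theorem of Kaelbling, Littman and Cassandra [12] handles one action at a time. It says that a nonempty set of useful policy trees for action $a$ is incomplete exactly when changing one subtree in one member improves on the set somewhere. This gives the complete set $\mathcal Q^a$ in time polynomial in the input and $|\mathcal Q^a|$. The set $\mathcal V_t$ is then obtained by pruning the union over actions.

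The resulting bound is polynomial in $\sum_a|\mathcal Q^a|$. Later exact methods improve the cost per vector, but still build every $\mathcal Q^a$ (see Section 6). Replacing this sum by $|\mathcal V_t|$ for all POMDPs would imply NP = RP [15].

This paper makes two contributions, each of which replaces the sum by a smaller quantity for all POMDPs. The first is a witness theorem that works across actions (Theorems 1 and 2). The second is an algorithm that competes with the best way of cutting the belief space into pieces that can be dismissed wholesale (Theorems 3 and 4). We then show that both gains can be exponential, that neither bound implies the other, and that the exponent in the first has the right order under the exponential time hypothesis (Theorem 5).

## 2 Value Functions and Regions

### 2.1 Basic Framework

The input is a POMDP $\langle S,A,T,R,\Omega,O\rangle$, a discount factor $\gamma$, and a finite nonempty set of vectors $\mathcal V_{t-1}$. All data are rational and listed explicitly, with total encoding length $L$. We write
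$$d=|S|\ge2,\qquad k=|\Omega|,\qquad n=|\mathcal V_{t-1}|.$$
The belief simplex is $B$, and its corners are $e_s$. Interiors and full dimension are taken relative to the affine hull of $B$. A belief is *positive* if all its coordinates are.

Let $\rho_a$ be the reward vector of action $a$, and let $\Gamma_{a,o}$ be the set of vectors
$$s\mapsto\gamma\sum_{s'}T(s,a,s')\,O(s',a,o)\,\alpha(s'),\qquad \alpha\in\mathcal V_{t-1}.$$
A *tree* with root $a$ is a tuple $p=(\beta_1,\dots,\beta_k)$ of subtrees $\beta_o\in\Gamma_{a,o}$. Its vector is $\alpha_p=\rho_a+\sum_o\beta_o$. The Q-functions and the new value function are
$$Q^a(b)=\rho_a\cdot b+\sum_o\max_{\beta\in\Gamma_{a,o}}\beta\cdot b,\qquad V(b)=\max_aQ^a(b).$$

The *region* $R(p)$ is the closed set of beliefs at which each $\beta_o$ attains its maximum. Equivalently, it is the set where $\alpha_p\cdot b=Q^a(b)$. A tree is *useful* if its region is full-dimensional, and $\mathcal Q^a$ is the set of useful trees with root $a$. Their regions cover $B$ and have disjoint interiors, so their vectors are distinct.

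A vector $v$ is *optimal* at $b$ if $v\cdot b=V(b)$. The output $\mathcal V_t$ consists of the tree vectors that are optimal on a full-dimensional set, and $N=|\mathcal V_t|$. A vector in $\mathcal V_t$ *belongs to* $a$ if it is the vector of a tree with root $a$. That tree is then useful and unique. Otherwise the vector is a *rival* of $a$.

### 2.2 Three Standard Tools

We use linear programming to find dimensions, affine hulls and relative interior points of polytopes [16]. We also need the following facts.

**Backups.** Order vectors lexicographically by $(\alpha\cdot b,\alpha(1),\dots,\alpha(d))$, as in [15]. The largest tree for each action can be found one observation at a time. The largest of the resulting vectors is the *backup* at $b$. It is optimal at $b$. It lies in $\mathcal V_t$, because it is the unique best tree vector in direction $b+(\delta,\delta^2,\dots,\delta^d)$ for small $\delta>0$. The same computation identifies the actions to which it belongs, and their trees.

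**Upper bounds on $V$.** The condition $y\ge V(b)$ can be put in a linear program of polynomial size without knowing $\mathcal V_t$:
$$y\ge\rho_a\cdot b+\sum_oy_{a,o},\qquad y_{a,o}\ge\beta\cdot b\qquad\text{for all }a,\ o,\ \beta\in\Gamma_{a,o}.\tag{1}$$

**Prefixes.** The region of a prefix $(\beta_1,\dots,\beta_j)$ is the set where those $j$ subtrees attain their maxima. A full-dimensional prefix region is the union of the full-dimensional regions of its one-step extensions. Indeed, that union is closed and dense in it.

## 3 The Junction Algorithm

### 3.1 Junctions

A *junction of order $r$* for action $a$ is a positive belief at which $r+1$ affinely independent rivals of $a$ are optimal. Define
$$Z_r=\sum_{a}\bigl|\{p\in\mathcal Q^a: R(p)\text{ contains a junction of order }r\text{ for }a\}\bigr|.$$
Junctions of order $r$ lie in a set of codimension at least $r$. The vectors optimal at one belief lie in an affine hyperplane of $\mathbb R^d$, so
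$$\sum_a|\mathcal Q^a|\ \ge\ Z_0\ \ge\ Z_1\ \ge\ \cdots\ \ge\ Z_d=0.$$

We exclude boundary beliefs because a single absorbing goal state can make all vectors tie at one corner. To avoid such beliefs, the algorithm uses
$$B_\varepsilon=\{b\in B:b(s)\ge\varepsilon\text{ for all }s\}.$$

We fix $\varepsilon=2^{-\mathrm{poly}(L)}<1/d$ so that each member of $\mathcal V_t$ is the only optimal member at some point of $B_\varepsilon$. Such an $\varepsilon$ can be chosen from $L$ alone. The set where a member is optimal is a full-dimensional polytope, each of whose defining inequalities has polynomial encoding length. Its vertices therefore have polynomial encoding length [16]. So does the centroid of $d$ affinely independent vertices, which is an interior point.

### 3.2 Identifying a Witness

Let $U\subseteq\mathcal V_t$ be the nonempty set found so far, and let $G(b)=\max_{u\in U}u\cdot b$. A tree $p$ *improves* $U$ if $\alpha_p\cdot b>G(b)$ for some $b\in B$. One linear program decides this and supplies such a $b$.

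A *test point of order $r$* is a point of $B_\varepsilon$ that is the unique solution of a system
$$\sum_sb(s)=1,\qquad b(s)=\varepsilon\ \ (s\notin J),\qquad u_0\cdot b=\dots=u_j\cdot b,\tag{2}$$
where $0\le j\le r$, $J\subseteq S$, $|J|=j+1$, and $u_0,\dots,u_j\in U$. The case $j=0$ gives the corners of $B_\varepsilon$.

**Theorem 1.** *Let $r\ge0$ and let $U$ be a nonempty subset of $\mathcal V_t$. Then $U\ne\mathcal V_t$ if and only if at least one of the following holds.*

1. *Replacing one subtree in a tree whose vector lies in $U$ gives a tree that improves $U$.*
2. *Some test point $b$ of order $r$ has $V(b)>G(b)$.*
3. *For some action $a$, a tree $p\in\mathcal Q^a$ improves $U$, and $R(p)\cap B_\varepsilon$ contains a point at which $r+1$ affinely independent rivals of $a$, all in $U$, are optimal.*

The proof is in the appendix. With one action there are no rivals, and Case 1 of the proof turns any belief with $V>G$ into condition 1. This recovers the theorem of [12].

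### 3.3 Checking the Conditions

Condition 1 requires at most $N|A|kn$ linear programs. Condition 2 requires solving at most $(r+1)(dN)^{r+1}$ systems (2) and evaluating $V$ and $G$ at their solutions.

For condition 3, fix an action $a$ and affinely independent rivals $u_0,\dots,u_r\in U$. There are at most $|A|N^{r+1}$ choices. Since $u_i\cdot b\le V(b)$ everywhere, the set on which all these rivals are optimal is
$$K=\{b\in B_\varepsilon:u_i\cdot b\ge V(b)\text{ for }i=0,\dots,r\}.$$
By (1), membership in $K$ can be expressed in a linear program of polynomial size.

We search the prefixes of trees with root $a$, keeping a prefix when its region is full-dimensional and meets $K$. Every kept prefix of length less than $k$ has a kept extension, by Section 2.2. The leaves are exactly the useful trees whose regions meet $K$.

There are at most $Z_r$ leaves, so the search examines at most $1+knZ_r$ prefixes. At each leaf we test whether the tree improves $U$. Because $K$ is defined by the true function $V$, junctions of the incomplete approximation $G$ add no extra leaves.

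### 3.4 A Complete Update

Start with the backup at any belief. Whenever one of the three conditions holds, we obtain a belief with $V>G$, and we add its backup to $U$. This is a new member of $\mathcal V_t$. When no condition holds, Theorem 1 gives $U=\mathcal V_t$.

There are $N$ rounds. All coefficients come from the input, from $\varepsilon$, or from tree vectors, so their encoding lengths are polynomial in $L$. We have proved the following.

**Theorem 2.** *There is a deterministic algorithm that, given an input as in Section 2.1 and $r\in\{0,\dots,d\}$, computes $\mathcal V_t$ in time*
$$(dN)^r\,(1+Z_r)\,\mathrm{poly}(L,N).$$
*The polynomial does not depend on $r$.*

Interleaving the $d+1$ versions attains the best of these bounds without knowing any $Z_r$. The choice $r=0$ already implies the polynomial guarantee of the witness algorithm.

## 4 The Cut Algorithm

A Q-function may cross many junctions while staying well below $V$. Our second algorithm takes advantage of this. We fix one action $a$ and put $h=k(n-1)$.

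### 4.1 Cuts

Two trees in $\mathcal Q^a$ are *adjacent* if their regions intersect in dimension $d-2$. A set $X\subseteq\mathcal Q^a$ is a *cut* if the following holds. After $X$ is deleted from the adjacency graph, every connected component $C$ has a concave function $f_C:B\to\mathbb R$ with
$$Q^a\le f_C\le V\quad\text{on }\bigcup_{p\in C}R(p).\tag{3}$$
Informally, free side information that keeps the belief within this piece cannot raise the expected value of $a$ above $V$.

Let $\kappa_a$ be the size of a smallest cut, and let $\kappa=\sum_a\kappa_a$. Deleting every tree gives $\kappa\le\sum_a|\mathcal Q^a|$. The algorithm is given neither a cut nor the functions $f_C$.

### 4.2 Conflicts

We maintain a set $U_a\subseteq\mathcal Q^a$ whose regions contain all the corners of $B$. The unexplored trees can be grouped into few convex sets.

Consider a prefix that begins no tree of $U_a$, although its parent does. If its region is full-dimensional, call that region a *cell*. There are at most $kn|U_a|$ cells. Every useful tree outside $U_a$ extends exactly one cell's prefix, and each cell is the union of the regions of its useful extensions.

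Two cells are *adjacent* if they intersect in dimension $d-2$. The resulting graph can be built in time $\mathrm{poly}(L,|U_a|)$.

A *conflict* in a cell $c$ is a convex combination $b=\sum_i\mu_ib_i\in c$ such that:

- each $b_i$ lies both in the region of a tree of $U_a$ and in a cell at graph distance at most $h$ from $c$; and
- $\sum_i\mu_iQ^a(b_i)>V(b)$.

**Theorem 3.** *Suppose that the regions of $U_a\subseteq\mathcal Q^a$ contain every corner of $B$ and that no cell has a conflict. Then every tree of $\mathcal Q^a$ whose vector lies in $\mathcal V_t$ is in $U_a$ or adjacent to a member of $U_a$.*

This too is proved in the appendix.

One linear program tests a cell $c$ for a conflict. For each $x\in U_a$ and each cell $c'$ within distance $h$ of $c$, introduce a vector $w_{c',x}\ge0$. Require it to satisfy the homogeneous inequalities defining $c'$ and $R(x)$. Set $b=\sum w_{c',x}$, require $b\in c$, impose (1), and maximize
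$$\sum_{c',x}\alpha_x\cdot w_{c',x}-y.$$
Since $Q^a$ is linear on each $R(x)$, a feasible solution of positive value exists exactly when there is a conflict. Normalizing the nonzero $w_{c',x}$ gives the $b_i$ and $\mu_i$.

We can reduce the conflict to at most $d$ points. Hold $b$ and the $b_i$ fixed, and take a basic solution maximizing $\sum_i\mu_iQ^a(b_i)$ subject to $\sum_i\mu_ib_i=b$ and $\mu\ge0$.

### 4.3 Using a Conflict

**Lemma 1.** *Let $c,c'$ be cells at distance at most $h$. Given a useful tree $p$ with $R(p)\subseteq c$ and a rational point $b'\in c'$, we can find in polynomial time a path of adjacent trees from $p$ to a tree whose region contains $b'$. The path avoids $U_a$ and has at most $(h+1)^2$ trees. Also, every useful tree has at most $h$ adjacent trees, and these can be listed in polynomial time.*

The proof is in the appendix.

The algorithm initializes $U_a$ with one useful tree for each corner. While there is a conflict, it extends the prefix of $c$ to a useful tree $p$ with $b\in R(p)$. It then joins $p$ to each $b_i$ by Lemma 1 and adds the union $W$ of these paths to $U_a$.

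The set $W$ is connected, is disjoint from the old $U_a$, and has at most $d(h+1)^2$ members. It must meet every cut. Otherwise it would lie in a single component $C$, and (3) would give
$$\sum_i\mu_iQ^a(b_i)\le\sum_i\mu_if_C(b_i)\le f_C(b)\le V(b),$$
contradicting the conflict.

Each round thus adds a new member of any fixed smallest cut. After at most $\kappa_a$ rounds there are no conflicts, and
$$|U_a|\le d+\kappa_a\,d(h+1)^2.$$

Now collect the vectors of the sets $U_a$ and of their adjacent trees, over all actions. By Theorem 3, this collection contains $\mathcal V_t$. Pruning it by linear programming proves the following.

**Theorem 4.** *There is a deterministic algorithm that computes $\mathcal V_t$, for every input as in Section 2.1, in time $\mathrm{poly}(L,\kappa)$.*

## 5 Understanding the Bounds

### 5.1 Stopping Problems

Call an instance a *stopping problem* if all actions except one, the *continuation action*, have linear Q-functions. Actions that end the process have this property. So do actions that reset the state to a fixed distribution, such as opening a door in the tiger problem [12].

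**Corollary 1.** *Consider a stopping problem in which at most $r$ distinct stopping vectors are optimal at any positive belief. Then $\mathcal V_t$ can be computed in time $(dN)^r\,\mathrm{poly}(L,N)$.*

**Proof.** Every rival of the continuation action is a stopping vector, so that action has no junction of order $r$. Every other action has one useful tree. Hence $Z_r\le|A|-1$. Apply Theorem 2 with order $\min(r,d)$. ∎

For fixed $r$, this is polynomial in the input and output, with no bound on the numbers of states, observations or stopping actions.

We specify the examples below by formulas. Given linear functions $g_j$ and a function
$$Q(b)=\rho\cdot b+\sum_{o=1}^k\max_{1\le i\le n}\beta_{o,i}\cdot b,$$
we realize them as a stopping problem, for any rational $\gamma\in(0,1]$, by adding the states $S\times\Omega$ and a sink.

- From $s\in S$, continuing pays $\rho(s)$ and moves to a uniformly random $(s,o)$, where $o$ is observed.
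- From $s\in S$, stopping action $j$ pays $g_j(e_s)$ and moves to the sink.
- From an added state, every action pays zero and moves to the sink.

Let the $i$th vector of $\mathcal V_{t-1}$ equal $k\beta_{o,i}(s)/\gamma$ at $(s,o)$ and zero elsewhere. The new tree vectors are the prescribed ones, padded with zeros. The padding does not change usefulness, adjacency, $N$ or $Z_r$.

### 5.2 Three Examples

**Every order can give an exponential gain.** Fix $r\ge1$. Name the belief coordinates $x_0,\dots,x_m$, $y_1,\dots,y_m$ and $z_1,\dots,z_r$, and put $\sigma=\sum_ix_i$. Let
$$Q=\max_ix_i+\sum_{i=1}^m\max(0,y_i-\sigma),\qquad g_j=z_j+\sum_iy_i\quad(1\le j\le r).$$
If some $y_i\ge\sigma$, then $Q\le\sum_iy_i\le g_1$. Otherwise $Q=\max_ix_i$. Therefore
$$V=\max(x_0,\dots,x_m,g_1,\dots,g_r).$$
We have $N=m+r+1$ and $Z_r\le r$, so Theorem 2 takes time polynomial in $m$.

All $(m+1)2^m$ continuation trees are useful. Each of their regions contains a positive belief with the $z_j$ equal and very large relative to the other coordinates. Hence $Z_{r-1}\ge(m+1)2^m$.

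The partition induced by $V$ also has at least $2^{m+1}-1$ vertices, namely the uniform beliefs on nonempty sets of $x$-states. Any method that builds the Q-functions, or visits all the vertices of the final partition, takes exponential time here.

**Cuts can be exponentially better than junctions.** On states $0,\dots,m$ with $m\ge2$, let
$$Q=\frac1m\sum_{i=1}^m\max(b_0,b_i),\qquad g_j=m\,b_j\quad(1\le j\le m).$$
Delete the tree that always chooses $b_0$. Every other region satisfies $b_i\ge b_0$ for some $i\ge1$. On these regions, $Q\le\sum_{j\ge1}b_j\le V$. The stopping actions have empty cuts, so $\kappa\le1$.

For $r<m$, consider beliefs proportional to $b_0=2$ and $b_1=\dots=b_{r+1}=4$, with every other coordinate equal to 1 or 3. These are junctions of order $r$ in $2^{m-r-1}$ different regions. The bound of Theorem 2 is therefore at least $2^{m-1}$ for every $r$.

**Junctions can be exponentially better than cuts.** Let
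$$Q=\max(z_1,z_2)+\sum_{i=1}^m\max(y_i,y_i'),\qquad g_j=z_j+\sum_i(y_i+y_i')\quad(j=1,2).$$
Then $V=\max(g_1,g_2)$, so $N=2$ and $Z_2=0$.

The continuation trees form $2^m$ disjoint adjacent pairs, whose members differ only in choosing $z_1$ or $z_2$. The regions of each pair together contain the two $z$-corners, where $Q=1$, and their midpoint, where $V=1/2$. No concave function satisfies (3) on such a pair. Every cut meets every pair, so $\kappa\ge2^m$.

### 5.3 The Exponent

The *multicolored clique* problem gives a graph on $M$ vertices, partitioned into $r$ nonempty classes, and asks for a clique with one vertex in each class. Under the exponential time hypothesis (ETH), it cannot be solved in time $f(r)M^{o(r)}$ for any computable $f$ [3; 5, Chapter 14].

**Theorem 5.** *Assume ETH, and let $f$ and $e$ be computable functions with $e(r)=o(r)$. No algorithm, given $r$ and an instance, always computes $\mathcal V_t$ in time $f(r)(L+N+Z_r)^{e(r)}$. This holds even for stopping problems with $r$ stopping actions and $|\mathcal V_{t-1}|\le2$.*

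**Proof.** Use the vertices as states, with classes $S_1,\dots,S_r$. Let $\bar E$ be the set of nonadjacent pairs from different classes, which we may assume is nonempty. Put
$$Q(b)=\sum_ub_u+\sum_{uv\in\bar E}\max(-b_u,-b_v),\qquad g_j(b)=\left(r-\tfrac12\right)\sum_{u\in S_j}b_u.$$
Section 5.1 realizes these functions with two input vectors and $L=M^{O(1)}$.

If there is a multicolored clique, its uniform belief has $Q=1>\max_jg_j$.

Suppose there is none. Consider the polytope of vectors $x\ge0$ with mass at most 1 in each class. Its vertices are the indicators of sets containing at most one vertex per class. At such a point, $Q$ is the size of the set minus the number of its pairs in $\bar E$, which is at most $r-1$. Convexity and homogeneity give $Q<\max_jg_j$ throughout $B$. Thus $\mathcal V_t=\{g_1,\dots,g_r\}$, $N=r$, and $Z_r\le r$.

Run the supposed algorithm for $f(r)(L+2r)^{e(r)}$ steps. It halts with output $\{g_1,\dots,g_r\}$ exactly when there is no multicolored clique. This contradicts ETH. ∎

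## 6 Related Work

### 6.1 Exact Updates

The closest results are the witness theorem [12,15] and Cheng's linear support algorithm [4]. Condition 1 of Theorem 1 is the test from the former. The latter checks every vertex of the current partition, and our proof begins with its observation that any error is visible at a vertex. Theorem 1 shows that vertices requiring more than $r$ ties can be omitted if the search at junctions is added.

Incremental pruning [2] and its region-based version [6] construct each $\mathcal Q^a$ more efficiently. Feng and Zilberstein [7] accelerate the maximization over actions once those sets have been built. Walraven and Spaan [17] and Hansen and Bowman [10] reduce the sizes of the linear programs used in pruning. Fukuda [9] enumerates the vertices of a Minkowski sum, which is the geometric problem behind a single $\mathcal Q^a$, in time linear in their number. Updates based on any of these methods, or on linear support, take exponential time on the first family of Section 5.2.

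### 6.2 Techniques

Following an edge until it leaves a convex set is a familiar idea in reverse convex programming [11]. Our prefix search adapts the region intersections of [6]. The division of unexplored trees into cells is Lawler's partitioning scheme [14]. Adding every member of an obstruction is the usual approximation argument for covering problems [1]. Concave envelopes as values of side information are standard in Bayesian persuasion [13]. Theorem 5 is a parameterized relative of the hardness results for POMDP updates [15] and polytope containment [8].

To our knowledge, the completeness tests in Theorems 1 and 3 and the bounds in terms of $Z_r$ and $\kappa$ are new.

## 7 Extensions and Conclusions

An exact update can be computed and certified without constructing the complete Q-functions. Our bounds concern one update. They can be summed over the steps of a finite horizon, but they do not limit the growth of the value functions themselves.

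We have not optimized the polynomial factors or run experiments. When $Z_r$ and $\kappa$ are comparable to $\sum_a|\mathcal Q^a|$, incremental pruning is likely to be faster. A natural next question is whether an algorithm can compete with the best cut when each $f_C$ may be a maximum of a fixed number of concave functions.

## A Appendix

### A.1 Proof of Theorem 1

Each of the three conditions gives a belief with $V>G$, and so implies $U\ne\mathcal V_t$.

Conversely, suppose $U\ne\mathcal V_t$. By the choice of $\varepsilon$, some $b\in B_\varepsilon$ has $V(b)>G(b)$. Consider the pointed polyhedron
$$P=\{(x,y):x\in B_\varepsilon,\ y\ge u\cdot x\text{ for all }u\in U\}.$$
We name each vertex $(w,G(w))$ by its belief $w$. Call it *exact* if $V(w)=G(w)$, and *inexact* otherwise.

The point $(b,G(b))$ lies in a bounded face of $P$, so it is a convex combination of vertices. Since $V$ is convex, one of these vertices is inexact.

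The corners of $B_\varepsilon$ are vertices. If one is inexact, condition 2 holds. Otherwise both kinds of vertex exist. The graph of vertices and bounded edges of a pointed polyhedron is connected, so some edge joins an exact vertex $w'$ to an inexact vertex $w$.

Let $W\subseteq U$ consist of the vectors whose constraints are tight along this whole edge. The edge is not vertical, so $W$ is nonempty.

On $[w',w]$, the function $V-G$ is convex, nonnegative and piecewise linear. Let $z$ be its last zero as we move toward $w$. There are a point $z'\in(z,w]$ and a vector $v\in\mathcal V_t$ that is optimal throughout $[z,z']$. Thus
$$v\cdot z=V(z)=G(z),\qquad v\cdot z'>G(z').$$
Choose an action $a$ and a tree $p\in\mathcal Q^a$ with $\alpha_p=v$. Then $z\in R(p)$. One of three cases applies.

*Case 1: some $u\in W$ belongs to $a$.* Let $q$ be its tree with root $a$. Then
$$Q^a(z')\ge v\cdot z'>G(z')=\alpha_q\cdot z'.$$
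Some subtree of $q$ therefore fails to attain its maximum at $z'$. Replacing it by a maximizer gives a value greater than $G(z')$. Condition 1 holds.

*Case 2: $W$ contains $r+1$ affinely independent rivals of $a$.* At $z\in R(p)\cap B_\varepsilon$, all of them have value $G(z)=V(z)$. The tree $p$ improves $U$ at $z'$. Condition 3 holds.

*Case 3: $W$ has no $r+1$ affinely independent members.* The constraints tight along the edge, together with $\sum_sx(s)=1$, determine its line. One more tight constraint determines the endpoint $w$.

After eliminating $y$, we find that $w$ is the unique solution of the normalization equation, some equations $x(s)=\varepsilon$, and a system of ties among members of $U$. The system of ties has rank at most $r$.

The normalization and coordinate equations are independent, because $\varepsilon<1/d$ prevents all $d$ coordinates from being tight. Extend them to $d$ independent equations using $j\le r$ ties with a common vector $u_0\in W$. Exactly $j+1$ coordinates are then left unfixed, so the system has the form (2). Thus $w$ is a test point, and condition 2 holds. ∎

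### A.2 Segments and the Proof of Lemma 1

A *wall* is a hyperplane in the affine hull of $B$ on which two distinct members of some $\Gamma_{a,o}$ tie. There are polynomially many walls. A point is *singular* if it lies on two distinct walls. The singular points form a union of polynomially many flats of dimension at most $d-3$.

A positive point on no wall lies in one useful region. Near a positive point on exactly one wall, each side of that wall lies in one useful region. Such a point therefore lies in one useful region or in exactly two adjacent ones.

For $z\in B$, call $b$ *generic for $z$* if it is positive, lies on no wall, and lies outside $\operatorname{aff}(F\cup\{z\})$ for every singular flat $F$. The half-open segment $[b,z)$ then consists of positive nonsingular points, and it crosses each wall at most once.

The useful regions met by this segment form a path of adjacent trees, and the last region contains $z$. The maximizer in each $\Gamma_{a,o}$ changes at most $n-1$ times along the segment. Hence the path has at most $h$ edges. It can be computed by sorting the wall crossings.

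The generic choices below take polynomial time. Suppose we need a relative interior point of a polytope that avoids polynomially many proper affine subspaces of its affine hull. Take affinely independent points $x_0,\dots,x_m$ of the polytope that span this hull, and try
$$\frac{\sum_i\tau^ix_i}{\sum_i\tau^i},\qquad \tau=1,2,\dots.$$
Each subspace excludes at most $m$ values of $\tau$.

**Within a cell.** Given two useful trees in a cell, choose $z$ interior to the second region and $b$ interior to the first and generic for $z$. The segment stays in the interior of the cell. It gives a path of at most $h+1$ trees, all in that cell.

**Between adjacent cells.** Their prefixes disagree at some position, so a wall separates the cells and contains their intersection. This wall passes through the interior of $B$. Choose a positive point of the intersection that lies on no other wall. The two sides of the wall at this point give adjacent trees, one in each cell.

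**The complete path.** Extend the prefix of $c'$ to a useful tree whose region contains $b'$, as in Section 2.2. Follow a shortest path of cells from $c$ to $c'$, using the two constructions above. There are at most $h+1$ cells, with at most $h+1$ trees used in each. None of these trees is in $U_a$.

**Adjacent trees.** A tree adjacent to $p$ meets $R(p)$ in a facet that is not contained in the boundary of $B$. Such a facet comes from one of the at most $h$ subtree comparisons defining $R(p)$.

The set of maximizers in each $\Gamma_{a,o}$ is constant on the relative interior of the facet. Indeed, a linear function that is nonnegative on the facet and zero at a relative interior point vanishes on all of it. The tree on the far side chooses, for each $o$, the maximizer that increases fastest outward. That tree is therefore unique, and it can be computed from one relative interior point. ∎

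### A.3 Proof of Theorem 3

Let $p\in\mathcal Q^a\setminus U_a$ have $\alpha_p\in\mathcal V_t$, and let $c$ be its cell. Choose $b$ in the interior of the set where $\alpha_p$ is optimal, generic for every corner $e_s$.

For each $s$, follow the path of trees along $[b,e_s)$. If it enters $U_a$, let $b_s$ be the first crossing into a region of $U_a$. Otherwise let $b_s=e_s$.

In either case, $b_s$ lies in a region of $U_a$. It also lies in a cell at distance at most $h$ from $c$, because adjacent trees outside $U_a$ lie in equal or adjacent cells.

Write $b_s=(1-\tau_s)b+\tau_se_s$ with $0<\tau_s\le1$. Choose positive weights $\mu_s$, summing to 1, proportional to $b(s)/\tau_s$. Since
$$\sum_s\frac{b(s)}{\tau_s}(b_s-b)=\sum_sb(s)(e_s-b)=0,$$
we have $b=\sum_s\mu_sb_s$. There is no conflict in $c$, so
$$V(b)\ge\sum_s\mu_sQ^a(b_s)\ge\sum_s\mu_s\,\alpha_p\cdot b_s=\alpha_p\cdot b=V(b).$$
Equality holds throughout, which puts every $b_s$ in $R(p)$.

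If every $b_s$ were a corner, then $R(p)=B$. The tree $p$ would be the only useful tree and would lie in $U_a$, contrary to assumption. Some $b_s$ is therefore a crossing point. It lies in exactly two useful regions, which are adjacent, and one of them belongs to a member of $U_a$. The other must be $R(p)$. ∎

## References

[1] R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 2, 1981.

[2] A. R. Cassandra, M. L. Littman, and N. L. Zhang. Incremental pruning: A simple, fast, exact method for partially observable Markov decision processes. In *UAI*, 1997.

[3] J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72, 2006.

[4] H.-T. Cheng. *Algorithms for Partially Observable Markov Decision Processes*. PhD thesis, University of British Columbia, 1988.

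[5] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.

[6] Z. Feng and S. Zilberstein. Region-based incremental pruning for POMDPs. In *UAI*, 2004.

[7] Z. Feng and S. Zilberstein. Efficient maximization in solving POMDPs. In *AAAI*, 2005.

[8] R. M. Freund and J. B. Orlin. On the complexity of four polyhedral set containment problems. *Mathematical Programming*, 33:139–145, 1985.

[9] K. Fukuda. From the zonotope construction to the Minkowski addition of convex polytopes. *Journal of Symbolic Computation*, 38, 2004.

[10] E. Hansen and T. Bowman. Improved vector pruning in exact algorithms for solving POMDPs. In *UAI*, PMLR 124:1258–1267, 2020.

[11] R. J. Hillestad and S. E. Jacobsen. Linear programs with an additional reverse convex constraint. *Applied Mathematics and Optimization*, 6, 1980.

[12] L. P. Kaelbling, M. L. Littman, and A. R. Cassandra. Planning and acting in partially observable stochastic domains. *Artificial Intelligence*, 101:99–134, 1998.

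[13] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101, 2011.

[14] E. L. Lawler. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*, 18, 1972.

[15] M. L. Littman, A. R. Cassandra, and L. P. Kaelbling. Efficient dynamic-programming updates in partially observable Markov decision processes. Technical Report CS-95-19, Brown University, 1995.

[16] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[17] E. Walraven and M. T. J. Spaan. Accelerated vector pruning for optimal POMDP solvers. In *AAAI*, 2017.
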